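# TWO-SIDED MOMENT INEQUALITIES FOR POLYNOMIAL MARTINGALES IN BANACH SPACES OF FINITE COTYPE

Claude

*Autonomous unpublished manuscript*

We compare a diagonal-free polynomial of degree $d$ in real martingale differences, with coefficients in a Banach space, with the Rademacher chaos having the same coefficients. In a space of cotype $q$, the mean norm of the polynomial is at most a constant times that of the chaos, provided the differences have bounded unconditional moments of some order $r>dq$. Conversely, such an inequality forces cotype $r/d$. In a space of cotype $q$ we also prove the reverse inequality for a single sequence of differences. For linear forms it needs only a lower bound on the marginal tails. In degree $d$ we assume conditional variances bounded below and bounded moments of order $4dq$. This extends the Maurey–Pisier comparison theorem from independent variables to martingales, with no UMD or lattice assumption. Applications concern exponential tails, stationary sequences, stochastic integrals, martingale series and weak compactness.

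*Mathematics Subject Classification:* 60G42, 60B11, 60E15, 46B09.

## 1. Introduction. Notation. Statement of the problem.

Let $F(0)\subset F(1)\subset\dots$ be a filtration on $(\Omega,F,\mathbf P)$, and write $\mathbf E_i=\mathbf E(\,\cdot\,|F(i))$. A *martingale array* is a family of integrable real variables $\xi(i,m)$, $1\le i\le n$, $1\le m\le d$, such that $\xi(i,m)$ is $F(i)$-measurable and $\mathbf E_{i-1}\xi(i,m)=0$. The $d$ columns may depend on each other in any way.

Let $X\ne\{0\}$ be a real Banach space. Put $|Y|_p=(\mathbf E\|Y\|^p)^{1/p}$ and
$$\mu_m(r)=\sup_i|\xi(i,m)|_r .$$
Let $D(d,n)$ be the set of tuples $I=(i_1,\dots,i_d)$ of pairwise distinct elements of $\{1,\dots,n\}$. For non-random coefficients $b:D(d,n)\to X$ define
$$Q=Q(b,\xi)=\sum_{I\in D(d,n)}b(I)\prod_{m=1}^d\xi(i_m,m),\qquad R=R(b)=Q(b,\varepsilon).$$
The letter $\varepsilon$ always denotes independent uniform signs.

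Ostrovsky [13] studied $Q$ for $X=\mathbb R$ and increasing tuples. He sought bounds that use only the marginal laws of the differences, and applied them to random series in a function space. His bounds involve $b$ through $\sum b^2(I)$.

**Our aim is to find the Banach spaces in which marginal moments suffice to control $Q$ by $R$, and to determine how many moments are needed.**

The space $X$ has *cotype* $q\in[2,\infty)$ if, for some constant $C_q$ and all finite families $x_j\in X$,
$$\Big(\sum_j\|x_j\|^q\Big)^{1/q}\le C_q\,\mathbf E\Big\|\sum_j\varepsilon_jx_j\Big\| .\tag{1.1}$$
From now on $C_q=C_q(X)\ge1$ is the least such constant. Other constants may change from line to line. They never depend on $n$ or on the coefficients.

**Theorem 1.** *Let $X$ have cotype $q$, let $1\le p<\infty$ and put $s=\max(p,q)$. Let $r_1,\dots,r_d$ be finite positive exponents with $s\sum_m1/r_m\le\theta<1$. Then for every martingale array and every $b$,*
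$$|Q(b,\xi)|_p\le C(d,\theta)\,C_q\,|R(b)|_p\prod_{m=1}^d\mu_m(r_m).\tag{1.2}$$

The factor $C(d,\theta)$ does not depend on $p$, $q$ or $X$. The next theorem gives lower bounds for a single sequence.

**Theorem 2.** *Let $X,q,p,s$ be as in Theorem 1, and let $\xi(i)$ be real martingale differences.*

*A) If $\mathbf P(|\xi(i)|\ge1)\ge\delta>0$ for all $i$, then for all $x_i\in X$, with an absolute constant $c>0$,*
$$\Big|\sum_i\xi(i)x_i\Big|_p\ge\frac{c\,\delta^2}{s\log(2C_q)}\,\Big|\sum_i\varepsilon(i)x_i\Big|_p .\tag{1.3}$$

*B) Suppose that $\mathbf E_{i-1}\xi^2(i)\ge1$ for all $i$ and $K=\sup_i|\xi(i)|_{4ds}<\infty$. Then every $X$-valued polynomial $f(z)=\sum_{i_1<\dots<i_d\le n}a(I)z_{i_1}\cdots z_{i_d}$ satisfies*
$$c(d)\,C_q^{-1}K^{1-3d}\,|f(\varepsilon)|_p\le|f(\xi)|_p\le C(d)\,C_q\,K^d\,|f(\varepsilon)|_p .\tag{1.4}$$

Finite cotype is necessary both in Theorem 1 and in Theorem 2A.

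**Theorem 3.** *A) Suppose that for some $d$, some finite $r_m\ge1$ and some $A$, the inequality $|Q|_1\le A|R|_1\prod_m\mu_m(r_m)$ holds for all $n,b,\xi$. Define $r$ by $1/r=\sum_m1/r_m$. Then $X$ has cotype $r$ and $C_r(X)\le A$.*

*B) Suppose that, for some $c>0$, the inequality $|\sum\xi(i)x_i|_1\ge c\,|\sum\varepsilon(i)x_i|_1$ holds for all $x_i\in X$ and all $\{0,\pm1\}$-valued martingale differences with $\mathbf P(\xi(i)\ne0)\ge3/4$. Then $X$ has finite cotype.*

Let $q_X$ be the infimum of the cotypes of $X$. For $p=1$ and $r_1=\dots=r_d$, the comparison (1.2) therefore holds when $r_1>d\,q_X$ and fails when $r_1<d\,q_X$.

For $d=1$ and independent symmetric variables, Theorems 1 and 3A go back to Maurey and Pisier [12]; see also [11, Section 9.2]. Hytönen and Veraar [8] treat $\xi(i)=\sigma_i\varepsilon(i)$, where the $\sigma_i$ are mutually dependent but independent of the signs. These proofs condition on the magnitudes $|\xi(i)|$. This is not possible for a martingale, whose later magnitudes may reveal the earlier signs.

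For martingales in arbitrary Banach spaces, comparison is classical when the differences are bounded or their conditional laws are dominated [9], [10]. Geiss [6] proved contraction principles in which a supremum over $i$ stands inside the expectation. In (1.2) it stands outside. The scalar inequalities of [13], [14], [16] have this form, with $\sum b^2(I)$ in place of the chaos.

Some cases of the upper bound follow from known tools, with other constants. In a Banach lattice of finite cotype, for increasing tuples, it reduces to the scalar inequalities through the square function. For $d=1$ in a UMD space [2], one can randomize the signs and apply [8]. Neither route covers a general space of finite cotype. The lower bound (1.3) holds for independent variables in every Banach space, so Theorem 3B has no counterpart in the independent case.

We borrow two devices: the Riesz product coupling [9], [10], and the application of cotype to disjointly supported copies, as in [11, Section 9.2]. *The main new step is to run many copies of the martingale on one common array of signs. Hypercontractivity shows that few of the copies are active at the same time, although their supports are chosen adaptively. The lower bounds are then deduced from the upper bound.*

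## 2. Main result: upper estimates.

Fix $X,q,p,s$ and $b$. Let $\nu$ be the uniform measure on $\Sigma=\{-1,1\}^{n\times d}$. For a martingale array with $|\xi(i,m)|\le1$ and for $0<\rho\le1$, put
$$L_\rho(\omega,z)=\prod_{i=1}^n\ell_i(\omega,z),\qquad \ell_i=1+\frac\rho d\sum_{m=1}^dz(i,m)\,\xi(i,m)(\omega)\ge0 .\tag{2.1}$$
Since $\mathbf E_{i-1}\ell_i=1$, we have $\mathbf EL_\rho(\cdot,z)=1$ for every $z$. For every $\omega$, the measure $L_\rho(\omega,z)\nu(dz)$ is a probability. Under it the rows $z(i,\cdot)$ are independent, and $z(i,m)$ has mean $\rho\,\xi(i,m)(\omega)/d$. Thus $L_\rho\,d\nu\,d\mathbf P$ is a coupling of $\nu$ and $\mathbf P$.

**Lemma 1.** *If $|\xi(i,m)|\le1$ for all $i,m$, then $|Q|_p\le d^d|R|_p$.*

**Proof.** Take $\rho=1$. The entries of each $I$ are distinct, so the conditional expectation of $Q(b,z)$ given $\omega$ is $d^{-d}Q(b,\xi)$. Apply Jensen's inequality. ∎

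The central estimate says that one small column makes the whole polynomial small.

**Lemma 2.** *Let $0<\beta<1$ and $0<\delta\le1$. Suppose that $|\xi(i,m)|\le1$ for all $i,m$, and that one column $m_0$ satisfies $\mathbf E|\xi(i,m_0)|\le\delta$ for all $i$. Then*
$$|Q|_p\le C(d,\beta)\,C_q\,\delta^{\beta/s}\,|R|_p .$$

**Proof.** Relabel the columns so that $m_0=d$. With $b$ fixed, let $\phi(\delta)$ be the supremum of $|Q|_p$ over all such arrays on all filtered spaces. Choose
$$t=\frac2{1+\beta},\qquad H=\Big\lceil\frac4{1-\beta}\Big\rceil,\qquad\rho^2=\frac{t-1}{H-1},\qquad k=\lfloor\delta^{-\beta}\rfloor .$$
Then $1<t<2$, $H>4$, $0<\rho<1$ and $H(1/t-\beta)\ge2$.

*Step 1. Copies on common signs.* On $\Sigma\times\Omega^k$ consider the probability
$$\tilde{\mathbf P}=\nu(dz)\prod_{j=1}^kL_\rho(\omega_j,z)\,\mathbf P(d\omega_j).$$
Let $\tilde F(i)$ be generated by the first $i$ rows of $z$ and by $F(i)^{\otimes k}$. Put $\xi_j(i)=\xi(i,d)(\omega_j)$.

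We claim that $z(i,m)$ and $\xi_j(i)$ are martingale differences under $\tilde{\mathbf P}$. The density of $\tilde{\mathbf P}$ with respect to $\nu\otimes\mathbf P^k$ is $\prod_i\Lambda_i$, where $\Lambda_i=\prod_j\ell_i(\omega_j,z)$. Under $\nu\otimes\mathbf P^k$, condition on $\tilde F(i-1)$ and on the row $z(i,\cdot)$. Then $\Lambda_i$ has conditional mean $1$, and $\xi_j(i)\Lambda_i$ has conditional mean
$$\frac\rho d\sum_mz(i,m)\,\mathbf E_{i-1}\big[\xi(i,d)\xi(i,m)\big](\omega_j).$$
Averaging over the row shows that $z(i,m)\Lambda_i$ and $\xi_j(i)\Lambda_i$ have conditional mean zero given $\tilde F(i-1)$. The claim follows from Bayes' formula.

For a sequence $\zeta$ on this space write
$$Y(\zeta)=\sum_Ib(I)\,z(i_1,1)\cdots z(i_{d-1},d-1)\,\zeta(i_d).$$
Each pair $(\omega_j,z)$ has the coupling law from (2.1). Hence $\tilde{\mathbf E}[Y(\xi_j)\,|\,\omega_j]=(\rho/d)^{d-1}Q(\omega_j)$, and
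$$|Q|_p\le(d/\rho)^{d-1}\,|Y(\xi_j)|_p\qquad(1\le j\le k).\tag{2.2}$$

*Step 2. The copies seldom overlap.* Fix $i$ and put $S_i=\sum_j|\xi_j(i)|$. Given $z$, its terms are independent, lie in $[0,1]$, and have mean
$$g_\rho(z)=\mathbf E\big[\,|\xi(i,d)|\,L_\rho(\cdot,z)\big].$$
Let $T_\rho$ be the operator on functions on $\Sigma$ that multiplies each Walsh monomial of degree $l$ by $\rho^l$. Expanding (2.1) gives $g_\rho=T_\rho g_1$. Moreover $0\le g_1\le1$ and $\int g_1\,d\nu\le\delta$. Bonami's inequality [1] states that $T_\rho$ is a contraction from $L_t(\nu)$ to $L_H(\nu)$ when $\rho^2\le(t-1)/(H-1)$. Therefore
$$\|g_\rho\|_H\le\|g_1\|_t\le\delta^{1/t}.$$
Chernoff's bound gives $\tilde{\mathbf P}(S_i>H\,|\,z)\le(e\,kg_\rho/H)^H\le(kg_\rho)^H$. Consequently
$$\tilde{\mathbf P}(S_i>H)\le\delta^{H(1/t-\beta)}\le\delta^2 .\tag{2.3}$$

*Step 3. Cotype.* Write $\xi_j=\xi_j'+\xi_j''$, where
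$$\xi_j'(i)=\xi_j(i)1_{\{S_i\le H\}}-\tilde{\mathbf E}_{i-1}\big[\xi_j(i)1_{\{S_i\le H\}}\big]$$
and $\xi_j''$ is defined in the same way with $\{S_i>H\}$. Both parts are martingale differences. We have $|\xi_j''(i)|\le2$, and $\tilde{\mathbf E}|\xi_j''(i)|\le2\delta^2$ by (2.3). By the definition of $\phi$,
$$|Y(\xi_j'')|_p\le2\phi(\delta^2).\tag{2.4}$$

Next, $\sum_j|\xi'_j(i)|\le2H$. For any fixed signs $\sigma_j$, Lemma 1 therefore gives
$$\Big|\sum_j\sigma_jY(\xi_j')\Big|_p=\Big|Y\Big(\sum_j\sigma_j\xi_j'\Big)\Big|_p\le2Hd^d|R|_p .$$
Using Minkowski's inequality ($s\ge p$), then $s\ge q$, and then (1.1) pointwise, we get
$$\Big(\sum_j|Y(\xi_j')|_p^s\Big)^{1/s}\le\Big|\Big(\sum_j\|Y(\xi_j')\|^q\Big)^{1/q}\Big|_p\le2Hd^d\,C_q|R|_p .$$
Since $k\ge\delta^{-\beta}/2$, some $j$ satisfies $|Y(\xi_j')|_p\le4Hd^dC_q\,\delta^{\beta/s}|R|_p$. Combine this with (2.2) and (2.4), and take the supremum over arrays. With $A=4Hd^d(d/\rho)^{d-1}$ we obtain
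$$\phi(\delta)\le A\,C_q|R|_p\,\delta^{\beta/s}+A\,\phi(\delta^2).\tag{2.5}$$

*Step 4. Iteration.* Put $x=\delta^{\beta/s}$. If $x>1/2$, Lemma 1 suffices. Let $x\le1/2$. The trivial bound $\phi(\delta)\le\delta^{1/p}\sum_I\|b(I)\|$ shows that $A^l\phi(\delta^{2^l})\to0$ as $l\to\infty$. Iterating (2.5),
$$\phi(\delta)\le C_q|R|_p\sum_{l\ge0}A^{l+1}x^{2^l}\le C_q|R|_p\;x\sum_{l\ge0}A^{l+1}2^{1-2^l}.$$
The last sum is finite and depends only on $d$ and $\beta$. ∎

**Proof of Theorem 1.** We may assume $\mu_m(r_m)=1$ for all $m$. Put $t_{l,m}=2^{ls/r_m}$. Let $\xi^l(i,m)$ be the restriction of $\xi(i,m)$ to the event $\{t_{l-1,m}<|\xi(i,m)|\le t_{l,m}\}$, minus its conditional mean given $F(i-1)$. For $l=0$ use the event $\{|\xi(i,m)|\le1\}$.

Then $\xi=\sum_l\xi^l$ almost surely. By Markov's inequality,
$$|\xi^l(i,m)|\le2t_{l,m},\qquad\mathbf E|\xi^l(i,m)|\le2t_{l,m}\min\big(1,2^{-(l-1)s}\big).$$

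Expand $Q$ multilinearly. Consider the term whose $m$-th column is $\xi^{l_m}(\cdot,m)$, and let $l=\max_ml_m$. Divide the $m$-th column by $2t_{l_m,m}$. Apply Lemma 2 with $\beta=(1+\theta)/2$, choosing $m_0$ with $l_{m_0}=l$. Since $\prod_mt_{l_m,m}\le2^{\theta l}$, this term has norm at most
$$C(d,\theta)\,C_q\,2^{\theta l-\beta l}\,|R|_p .$$
At most $(l+1)^d$ terms have a given $l$, and $\sum_l(l+1)^d2^{-(1-\theta)l/2}<\infty$. Fatou's lemma completes the proof. ∎

## 3. Lower estimates.

We begin with a conditional minoration of the classical type [10]. It holds in every Banach space.

**Lemma 3.** *Let $\xi(i)\in L_d$ be martingale differences with $\mathbf E_{i-1}|\xi(i)|\ge\tau>0$ almost surely. Then every $f$ as in Theorem 2B satisfies $|f(\xi)|_p\ge(\tau/2)^d|f(\varepsilon)|_p$.*

**Proof.** Put
$$h_i=\frac{\tau\,\big(\operatorname{sgn}\xi(i)-\mathbf E_{i-1}\operatorname{sgn}\xi(i)\big)}{2\,\mathbf E_{i-1}|\xi(i)|}.$$
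Then $|h_i|\le1$, $\mathbf E_{i-1}h_i=0$ and $\mathbf E_{i-1}[\xi(i)h_i]=\tau/2$. For $z\in\{-1,1\}^n$, the product $L(z)=\prod_i(1+z_ih_i)$ is a probability density on $\Omega$. Conditioning backwards in time gives
$$\mathbf E[f(\xi)L(z)]=(\tau/2)^df(z).$$
By Jensen's inequality, $(\tau/2)^{dp}\|f(z)\|^p\le\mathbf E[\|f(\xi)\|^pL(z)]$. Now average over $z$; the average of $L(z)$ is $1$. ∎

The hypothesis of Lemma 3 may fail on certain predictable events. We add fresh signs on those events and estimate their contribution by Theorem 1.

**Proof of Theorem 2A.** Put $\tau=\delta/2$. The variable $\mathbf P(|\xi(i)|\ge1\,|\,F(i-1))$ lies in $[0,1]$ and has mean at least $\delta$. Hence
$$\mathbf P\big(\mathbf E_{i-1}|\xi(i)|\ge\tau\big)\ge\delta/2 .$$
Take $k$ independent copies $\xi_1,\dots,\xi_k$ of the filtered sequence and independent signs $\varepsilon'(i)$, with the product filtration. Let $B_i$ be the predictable event that $\mathbf E_{i-1}|\xi_j(i)|<\tau$ for all $j$. Then $\mathbf P(B_i)\le e^{-k\delta/2}$. Define
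$$\zeta(i)=\tau1_{B_i}\varepsilon'(i),\qquad\xi'(i)=\zeta(i)+\sum_j\xi_j(i).$$
Given the past, these $k+1$ terms are independent and centered. So $\mathbf E_{i-1}|\xi'(i)|\ge\tau$ almost surely.

Write $R=\sum\varepsilon(i)x_i$. Apply Lemma 3 to $\xi'$, and Theorem 1 with $d=1$, $r_1=2s$ to $\zeta$. With an absolute constant $C_0\ge1$,
$$\frac\tau2|R|_p\le k\Big|\sum\xi(i)x_i\Big|_p+C_0C_q\,\tau\,e^{-k\delta/(4s)}|R|_p .$$
For $k=\lceil4s\delta^{-1}\log(4C_0C_q)\rceil$ the last term is at most $\tau|R|_p/4$. This gives (1.3). ∎

**Proof of Theorem 2B.** Write $f(z)=Q(b;z,\dots,z)$ with $b$ symmetric on $D(d,n)$. The decoupling inequality for symmetric diagonal-free forms [4, Section 3.1] gives $|R(b)|_p\le C(d)|f(\varepsilon)|_p$. The upper bound in (1.4) now follows from Theorem 1.

For the lower bound put $r=4ds$, and note that $K\ge1$. Let $0<\tau\le1$ and $B_i=\{\mathbf E_{i-1}|\xi(i)|<\tau\}$. By Hölder's inequality,
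$$1\le\big(\mathbf E_{i-1}\xi^2(i)\big)^{r-1}\le\big(\mathbf E_{i-1}|\xi(i)|\big)^{r-2}\,\mathbf E_{i-1}|\xi(i)|^r .$$
Hence $\mathbf P(B_i)\le K^r\tau^{r-2}$. Let $\zeta(i)=\tau1_{B_i}\varepsilon'(i)$ with fresh signs, and let $\xi'=\xi+\zeta$. Then
$$\mathbf E_{i-1}|\xi'(i)|\ge\tau,\qquad|\xi'(i)|_r\le2K,\qquad|\zeta(i)|_{2s}\le K^{2d}\tau^{1+2d-1/s}\le K^{2d}\tau^{2d}.$$

The difference $f(\xi')-f(\xi)$ is the sum of the $d$ forms $Q(b;\xi',\dots,\xi',\zeta,\xi,\dots,\xi)$. Apply Theorem 1 to each of them, with exponent $2s$ for the column $\zeta$ and $r$ for the others. We may take $\theta=3/4$. Together with Lemma 3 this gives
$$|f(\xi)|_p\ge\Big[(\tau/2)^d-C_1C_qK^{3d-1}\tau^{2d}\Big]\,|f(\varepsilon)|_p ,$$
where $C_1=C_1(d)\ge1$. Choose $\tau^d=2^{-d-1}(C_1C_qK^{3d-1})^{-1}$. ∎

**Remark 1.** The order $4ds$ was chosen for convenience. We do not know whether the lower bound in (1.4) holds for every order above $ds$.

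## 4. Exactness. Exponential estimates.

**Proof of Theorem 3A.** Let $x_1,\dots,x_N$ be non-zero. Split $\{1,\dots,dN\}$ into $N$ consecutive blocks of length $d$. Let $b$ equal $x_k$ on the increasing tuple that lists block $k$, and zero on all other tuples. Then $R$ has the law of $\sum\varepsilon_kx_k$.

Take a partition $A_1,\dots,A_N$ in $F(0)$, independent of the signs, with probabilities $\pi_k=\|x_k\|^r/\sum_j\|x_j\|^r$. For $i$ in block $k$ put
$$\xi(i,m)=\pi_k^{-1/r_m}1_{A_k}\varepsilon(i,m).\tag{4.1}$$
Then $\mu_m(r_m)=1$ and
$$|Q|_1=\sum_k\pi_k^{1-1/r}\|x_k\|=\Big(\sum_k\|x_k\|^r\Big)^{1/r}.$$
This is (1.1) with exponent $r$ and constant $A$. Taking all $x_k$ equal shows that $r\ge2$. ∎

**Proof of Theorem 3B.** A space without finite cotype contains $2$-isomorphic copies of every $\ell_\infty^N$ [12]. So it suffices to disprove a uniform bound in these spaces.

Take $N$ consecutive blocks of length $n$, and let $x_i$ be the $k$-th unit vector on block $k$. In each block let the $\xi(i)$ be the steps of a new simple random walk, stopped when its modulus first reaches $2\sqrt n$. Kolmogorov's inequality gives $\mathbf P(\xi(i)\ne0)\ge3/4$. We have $\|\sum\xi(i)x_i\|\le2\sqrt n+1$, whereas $\mathbf E\|\sum\varepsilon(i)x_i\|\to n$ as $N\to\infty$. Now let $n\to\infty$. ∎

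**Remark 2.** Theorem 1 can fail at $\theta=1$, already for independent variables. For $2<q<\infty$ the Lorentz space $L_{q,1}(0,1)$ has cotype $q$ [3]. Let $x_1,\dots,x_n$ be the indicators of $n$ equal intervals, and let the $\xi(i)$ be i.i.d. and symmetric, in $L_q$ but not in $L_{q,1}$. The norm of $\sum\varepsilon(i)x_i$ is constant, while that of $\sum\xi(i)x_i$ tends to infinity.

We turn to the exponential classes of [13]. For $\alpha_1,\dots,\alpha_d>0$, let $\mathcal G$ be the class of martingale arrays with $\mu_m(r)\le r^{1/\alpha_m}$ for all $r\ge1$ and all $m$. Put
$$\kappa=\sum_m1/\alpha_m,\qquad M=(d/2+\kappa)^{-1}.$$

**Theorem 4.** *The constants $c,C$ below depend only on $d$ and the $\alpha_m$.*

*A) Let $X$ have cotype $q$. For every $b$ and every $p\ge q$,*
$$c\,p^{\kappa}|R|_p\le\sup_{\xi\in\mathcal G}|Q|_p\le C\,C_q\,p^\kappa|R|_p .$$
*For $\xi\in\mathcal G$ and $x\ge q^{1/M}$,*
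$$\mathbf P\big(\|Q\|>C\,C_q\,x\,\mathbf E\|R\|\big)\le\exp(-x^M).$$

*B) Let $X$ be any normed space of dimension $N$. For $\xi\in\mathcal G$ and $p\ge1$,*
$$|Q|_p\le C\,(p+\log N)^\kappa\,|R|_p .$$
*For $p=1$ the order $(\log N)^\kappa$ is attained in $\ell_\infty^N$.*

**Proof.** The upper bound in A is Theorem 1 with $r_m=2dp$.

For the lower bound, let $A\in F(0)$ be independent of the signs, with $\mathbf P(A)=e^{-L}$. The variable $(e\alpha L)^{1/\alpha}1_A$ has $L_r$-norm at most $r^{1/\alpha}$, because $ey\le e^y$. Take $L=p$ and $\xi(i,m)=(e\alpha_mp)^{1/\alpha_m}1_A\varepsilon(i,m)$.

Vector-valued Rademacher chaos satisfies [4, Section 3.2]
$$|R|_p\le C(d)\,p^{d/2}\,|R|_1 .\tag{4.2}$$
The tail bound follows from (4.2) and Markov's inequality with $p=x^M$.

For B, let $w=\sup_{\|x^*\|\le1}(\sum_jx^*(x_j)^2)^{1/2}$. Then $\max_j\|x_j\|\le w$. The identity of $X$ has $2$-summing norm $\sqrt N$ [5], so $\sum_j\|x_j\|^2\le Nw^2$. Khintchine's inequality gives $w\le\sqrt2\,\mathbf E\|\sum\varepsilon_jx_j\|$. Hence $C_q\le\sqrt2\,N^{1/q}$. Apply Theorem 1 with $q=2+\log N$ and $r_m=2d\max(p,q)$.

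For sharpness, use the construction (4.1) with the unit vectors of $\ell_\infty^N$, with $\pi_k=1/N$, and with amplitudes $(e\alpha_m\log N)^{1/\alpha_m}$. ∎

The exponent $M$ is the one found for real coefficients in [13, Theorem 1]. Part B applies, for example, to matrices with the operator norm. Its factor does not depend on the number of differences, as a bound obtained by truncation would.

## 5. Application to stationary sequences.

Let $\eta(n)$, $n\in\mathbb Z$, be a real sequence that is stationary together with a filtration $F(i)$, $i\in\mathbb Z$. Put $P_i=\mathbf E_i-\mathbf E_{i-1}$. Hannan's condition [7] in $L_r$ reads
$$\eta(n)=\sum_{l\in\mathbb Z}P_{n-l}\eta(n),\qquad\sum_la_l<\infty,\qquad a_l=|P_0\eta(l)|_r .\tag{5.1}$$

**Theorem 5.** *Let $X$ have cotype $q$, and let (5.1) hold for some $r>q$. Suppose that $|\sum c_n\eta(n)|_2\ge\lambda(\sum c_n^2)^{1/2}$ for some $\lambda>0$ and all finite real sequences $c_n$. Then, with constants depending only on $X$ and the process,*
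$$c\,\Big|\sum\varepsilon(n)x_n\Big|_1\le\Big|\sum\eta(n)x_n\Big|_1\le C\,\Big|\sum\varepsilon(n)x_n\Big|_1$$
*for all finite families $x_n\in X$.*

The assumption on $\lambda$ says that the spectral density is bounded below. The case $X=\mathbb R$ shows that it is necessary.

**Proof.** For each $l$, the sequence $n\mapsto P_{n-l}\eta(n)$ consists of martingale differences. Theorem 1, summed over $l$, gives the upper bound.

For the lower bound fix $u\in(q,r)$ and an integer $J$. The vectors $V_i=(P_i\eta(i+l))_{|l|\le J}$ are stationary martingale differences. Let $\Gamma$ be their covariance matrix. Take $k$ independent copies of the whole filtered system. A bar will denote the sum of the $k$ copies divided by $\sqrt k$.

Let $\nu_i$ be the conditional law of $\bar V_i$ given the joint past, and let $W_u$ be the Wasserstein distance of order $u$. We claim that
$$\Delta_k:=\big|W_u(\nu_i,N(0,\Gamma))\big|_u\to0\qquad(k\to\infty).$$
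By stationarity $\Delta_k$ does not depend on $i$. Given the past, the $k$ summands are independent and centered. By the strong law, almost surely their average conditional covariance tends to $\Gamma$ and their average conditional $r$-th moment stays bounded. Lyapunov's theorem gives $\nu_i\to N(0,\Gamma)$ almost surely. The Marcinkiewicz–Zygmund inequality bounds the $r$-th moments of $\nu_i$, both almost surely and in the mean. Since $u<r$, the claim follows.

Choose optimal couplings measurably [17, Corollary 5.22], and realize them with auxiliary independent uniform variables. We obtain adapted vectors $G_i$, each with law $N(0,\Gamma)$ and independent of the enlarged past. The coordinates of $\bar V_i-G_i$ are martingale differences with $L_u$-norm at most $\Delta_k$.

Put $G(n)=\sum_{|l|\le J}G_{n-l}(l)$ and $A_J=\sum_{|l|>J}a_l$. The Gaussian sequence $G(n)$ has the same covariance as $\sum_{|l|\le J}P_{n-l}\eta(n)$. So $|\sum c_nG(n)|_2\ge(\lambda-A_J)(\sum c_n^2)^{1/2}$. If $A_J\le\lambda/2$, then $G(n)$ is distributed as $\lambda/2$ times a standard Gaussian sequence plus an independent centered one. With $R=\sum\varepsilon(n)x_n$, Jensen's inequality gives
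$$\Big|\sum G(n)x_n\Big|_1\ge\frac\lambda{\sqrt{2\pi}}\,|R|_1 .$$

On the other hand,
$$\bar\eta(n)-G(n)=\sum_{|l|\le J}(\bar V_{n-l}-G_{n-l})(l)+\sum_{|l|>J}\overline{P_{n-l}\eta(n)} .$$
By the Marcinkiewicz–Zygmund inequality, the $l$-th term of the last sum has $L_u$-norm at most $C(u)a_l$. Applying Theorem 1 for each $l$ gives
$$\Big|\sum(\bar\eta(n)-G(n))x_n\Big|_1\le C(q,u)\,C_q\,\big[(2J+1)\Delta_k+A_J\big]\,|R|_1 .$$
Choose first $J$ and then $k$ so that $A_J\le\lambda/2$ and the right side is at most $\lambda|R|_1/(2\sqrt{2\pi})$. These choices do not depend on the $x_n$. Finally, $|\sum\bar\eta(n)x_n|_1\le\sqrt k\,|\sum\eta(n)x_n|_1$. ∎

## 6. Application to stochastic integration.

Let $Z_1,\dots,Z_d$ be real martingales on $[0,\infty)$ with a common filtration, such that
$$|Z_m(v)-Z_m(u)|_{r_m}\le\sqrt{v-u},\qquad u<v.$$
Up to normalization, this holds for Itô integrals whose integrands are bounded in $L_{r_m}$ uniformly in time.

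Let $\Delta_1,\dots,\Delta_n$ be consecutive intervals. An *elementary kernel* takes the value $b(I)\in X$ on $\Delta_{i_1}\times\dots\times\Delta_{i_d}$ for $I\in D(d,n)$, and vanishes elsewhere. Its multiple integral is
$$[b;Z]=\sum_Ib(I)\prod_mZ_m(\Delta_{i_m}).$$
Let $W=(W_1,\dots,W_d)$ be independent Brownian motions.

**Theorem 6.** *Under the assumptions of Theorem 1 on $X$, $p$ and the $r_m$, every elementary kernel satisfies*
$$\big|[b;Z]\big|_p\le C(d,\theta)\,C_q\,\big|[b;W]\big|_p .$$
*Hence $[\,\cdot\,;Z]$ extends continuously to the completion of the elementary kernels in the Wiener norm $|[b;W]|_p$.*

**Proof.** Apply Theorem 1 to $\xi(i,m)=Z_m(\Delta_i)/|\Delta_i|^{1/2}$, absorbing the lengths into the coefficients. The resulting Rademacher chaos is $(\pi/2)^{d/2}$ times the conditional expectation of $[b;W]$ given the signs of the Brownian increments. ∎

This is a Banach-valued counterpart of [13, Theorem 11].

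## 7. Applications to martingale series and weak compactness.

Let now $b(I)$ be given for all tuples of distinct positive integers, and let $Q_n$, $R_n$ be the sums over $D(d,n)$. Similarly, let $f_n$ be the part with $i_d\le n$ of an infinite polynomial of the form in Theorem 2B.

**Theorem 7.** *Let $X$ have cotype $q$.*

*A) Suppose that $q\sum_m1/r_m<1$ and that $R_n$ converges almost surely. Then $Q_n$ converges almost surely for every martingale array with $\mu_m(r_m)\le1$ for all $m$. The laws of the limits, over all such arrays, form a tight family in $X$.*

*B) Let $\xi(i)$ be martingale differences satisfying one of the following conditions:*

- *$d=1$, $\ \inf_i\mathbf P(|\xi(i)|\ge1)>0$, and $\sup_i|\xi(i)|_r<\infty$ for some $r>q$;*
- *$\mathbf E_{i-1}\xi^2(i)\ge1$ for all $i$, and $\sup_i|\xi(i)|_{4dq}<\infty$.*

*Then $f_n(\xi)$ converges almost surely if and only if $f_n(\varepsilon)$ does.*

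**Proof.** A) By (4.2) and the Paley–Zygmund inequality, $R_n$ is Cauchy in $L_1(X)$. By Theorem 1, so is $Q_n$, uniformly over the arrays. An $L_1$-convergent martingale converges almost surely.

Given $\epsilon>0$, choose $n_k$ such that $|Q_\infty-Q_{n_k}|_1\le\epsilon4^{-k}$ for all the arrays. The variables $Q_{n_k}$ lie in a fixed finite-dimensional subspace and are bounded in $L_1$. So each of them belongs to a fixed compact set $K_k$ with probability at least $1-\epsilon2^{-k}$. With probability at least $1-2\epsilon$, the limit $Q_\infty$ lies within $2^{-k}$ of $K_k$ for every $k\ge1$. The set of such points is compact.

B) By Theorems 1 and 2 and by (4.2) for $f(\varepsilon)$, the $L_1$- and $L_2$-norms of $(f_n-f_{n'})(\xi)$ and $(f_n-f_{n'})(\varepsilon)$ are all equivalent, uniformly in $n,n'$. By the Paley–Zygmund inequality, if one of the two martingales is Cauchy in probability, then both are Cauchy in $L_1(X)$. Both then converge almost surely. ∎

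**Remark 3.** Theorems 17 and 18 of [13] give tightness in a space of continuous functions under entropy conditions. An infinite-dimensional space $C(V)$ has no finite cotype, so by Theorem 3 the comparison (1.2) fails there. Theorem 7 applies to any space of finite cotype embedded in $C(V)$, such as a suitable Sobolev space.

**Remark 4.** Noncommutative $L_u$-spaces, $1\le u<\infty$, have cotype $\max(u,2)$ [15]. So Theorem 2 transfers the noncommutative Khintchine inequalities to martingale differences that satisfy its hypotheses. Here only the coefficients are operators. We do not treat the noncommuting differences suggested in [13, Remark 6].

## REFERENCES

[1] BONAMI A. (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier, **20**, 335–402.

[2] BURKHOLDER D.L. (1981) A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. Ann. Probab., **9**, 997–1011.

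[3] CREEKMORE J. (1981) Type and cotype in Lorentz $L_{pq}$ spaces. Indag. Math., **43**, 145–152.

[4] DE LA PEÑA V.H., GINÉ E. (1999) Decoupling: From Dependence to Independence. Springer, New York.

[5] DIESTEL J., JARCHOW H., TONGE A. (1995) Absolutely Summing Operators. Cambridge University Press.

[6] GEISS S. (2001) Contraction principles for vector valued martingales with respect to random variables having exponential tail with exponent $2<\alpha<\infty$. J. Theoret. Probab., **14**, 39–59.

[7] HANNAN E.J. (1973) Central limit theorems for time series regression. Z. Wahrsch. Verw. Gebiete, **26**, 157–170.

[8] HYTÖNEN T., VERAAR M. (2009) $R$-boundedness of smooth operator-valued functions. Integral Equations Operator Theory, **63**, 373–402.

[9] JAKUBOWSKI J., KWAPIEŃ S. (1979) On multiplicative systems of functions. Bull. Acad. Polon. Sci. Sér. Sci. Math., **27**, 689–694.

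[10] KWAPIEŃ S., WOYCZYŃSKI W.A. (1992) Random Series and Stochastic Integrals: Single and Multiple. Birkhäuser, Boston.

[11] LEDOUX M., TALAGRAND M. (1991) Probability in Banach Spaces. Springer, Berlin.

[12] MAUREY B., PISIER G. (1976) Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math., **58**, 45–90.

[13] OSTROVSKY E.I. (2004) Bide-side exponential and moment inequalities for tails of distributions of polynomial martingales. arXiv:math/0406532.

[14] OSTROVSKY E., SIROTA L. (2014) Sharp moment estimates for polynomial martingales. arXiv:1410.0739.

[15] PISIER G., XU Q. (2003) Non-commutative $L^p$-spaces. Handbook of the Geometry of Banach Spaces, Vol. 2, North-Holland, 1459–1517.

[16] RIO E. (2009) Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., **22**, 146–163.

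[17] VILLANI C. (2009) Optimal Transport: Old and New. Springer, Berlin.
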